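# Predicate Selection without Search: Learning Structural Decision Trees in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural decision trees with no limit on lookahead, so that a node may test any conjunction of atoms. We show that a learner that can ask for the labels of generalizations of its examples need not search the predicate space. Trees of size $s$ are PAC-learnable with membership queries, under every distribution, in time $s^{O(\log s)}$ times a polynomial in the remaining parameters. There is no restriction on variables, arities, connectivity, constants or function symbols, and training uses no subsumption tests. The main tool is a semidefinite program that recovers the labels of examples from the labels of their pairwise least general generalizations.

## 1 Introduction

Systems such as Tilde [2], S-CART [14] and Alkemy [15] choose each node of a tree by searching a space of predicates. This space grows exponentially with the number of literals that may be added at a node. Ng and Lloyd [17] address the problem by pruning the search. Their method works well in experiments, but it has no worst-case guarantee. None can be expected from examples alone, since even a single conjunction is hard to learn [7, 8, 12].

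Membership queries make single conjunctions, and unions of them, learnable in polynomial time [6, 7, 19]. Those algorithms depend on the target being monotone, which a tree is not. In this paper, we prove that trees over arbitrary conjunctions are learnable in quasi-polynomial time. We know of no earlier bound in the literature for this class that is subexponential in the size of the tree.

The idea is as follows. A learner can specialize a predicate so as to pass one change of label at a time, but each step may divide the fraction of examples covered by $s$. Now a predicate that holds for a fraction $\kappa$ of the pairwise least general generalizations holds for a fraction $\sqrt\kappa$ of the examples. Moving to pairs therefore repairs the loss, and it only has to be done to a logarithmic depth.

Two obstacles arise. First, a classifier for pairs must be turned into a classifier for single examples; this is done in Section 3. Second, repeated generalization produces objects of exponential size; Section 4 shows how to avoid building them. The algorithm is assembled in Section 5.

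We stress that the output is a circuit over short conjunctions, and need not be a tree. We begin with the setting and a precise statement.

## 2 Learning Structural Trees from Queries

An *individual* is a finite set $x$ of first-order atoms, and $|x|$ is its number of atoms. A variable in an individual stands for an anonymous object. We write $x\preceq y$, and say that $x$ *generalizes* $y$, if $x\theta\subseteq y$ for some substitution $\theta$. This is a preorder with least element $\emptyset$.

Let $x\sqcup y$ be the union of $x$ and $y$ with their variables renamed apart. Let $x\sqcap y$ be Plotkin's least general generalization [18]. Both are computable in polynomial time, and

$$q\preceq x\sqcap y \iff q\preceq x \text{ and } q\preceq y,\qquad x\sqcup y\preceq z\iff x\preceq z\text{ and }y\preceq z. \tag{1}$$

Each atom of $x\sqcap y$ comes from an atom of $x$ by replacing subterms with variables, and $|x\sqcap y|\le|x||y|$.

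A finite set $q$ of atoms also defines a predicate, which is true of $x$ iff $q\preceq x$. Deciding this is called a *subsumption test*.

**Definition 1.** A *structural tree* is a binary decision tree with such a predicate at each decision node and a label at each leaf. It has *size at most* $s$ if it has at most $s$ leaves and its predicates have at most $s$ atoms in total.

In Tilde and S-CART, variables are shared along true branches. Provided the tests contain no negation, conjoining each test with those that succeeded above it gives a structural tree. This at most squares the size.

Throughout, $f$ is the function computed by an unknown structural tree.

**Definition 2.** The *alternation* of $f$ is the largest $d$ for which there is a chain $x_0\preceq\dots\preceq x_d$ with $f(x_{i-1})\ne f(x_i)$ for all $i$.

The set of true node predicates grows strictly along such a chain. So a tree of size at most $s$ has alternation less than $s$.

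The learner receives labelled examples, each at most $n$ bits long, drawn independently from an unknown distribution. It may also make *membership queries*, that is, ask for $f(x)$ for an individual $x$ of its choice. Here is the main result.

**Theorem 3.** *There is a randomized learner with the following property. Given $s\ge2$, $1\le d\le s$, $n$ and $\alpha,\delta\in(0,1/2)$, and any target tree of size at most $s$ and alternation at most $d$, it runs in time*

$$s^{O(\log(d+1))}\cdot\mathrm{poly}(n,1/\alpha,\log(1/\delta))$$

*and, with probability at least $1-\delta$, outputs a hypothesis with error at most $\alpha$. The hypothesis is a circuit whose inputs are predicates of at most $sd$ atoms. The learner makes no subsumption tests, and it only queries generalizations of its examples.*

Taking $d=s$ covers all trees. Evaluating the hypothesis on a new individual needs subsumption tests, as does evaluating the target.

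It is enough to treat the labels $\pm1$. For other labels, including regression values, first draw $\lceil(2s/\alpha)\ln(2s/\delta)\rceil$ examples. With probability at least $1-\delta/2$, the labels not seen have total probability at most $\alpha/2$. Then learn the indicator of each label seen, with parameters $\alpha/(2s)$ and $\delta/(2s)$. Each indicator is a tree with the same bounds $s$ and $d$.

We use two facts about trees.

**Proposition 4.** *If $x$ and $y$ reach the same leaf, then so does $x\sqcap y$.*

*Proof.* Each predicate on the path has the same value on $x$ and $y$. By (1), it has this value on $x\sqcap y$. □

**Proposition 5.** *Given $l\preceq u$, one can compute in deterministic polynomial time, using membership queries, an individual $r=\mathit{Reduce}(l,u)$ with*

$$l\preceq r\preceq u,\qquad f(r)=f(u),\qquad |r|\le|l|+s.$$

*Proof.* Start with $u'=u$, so that $f(l\sqcup u')=f(u)$. Delete single atoms from $u'$ for as long as this equation can be kept, and return $r=l\sqcup u'$. Only the size bound needs an argument. For each node predicate $q$ true of $r$, fix $\theta$ with $q\theta\subseteq r$. These images contain at most $s$ atoms. Any other atom of $u'$ could be deleted without changing the value of a node predicate. Hence $|u'|\le s$. □

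*Reduce* preserves the label but not necessarily the leaf. This is the difficulty that separates trees from unions of conjunctions.

*Example 6.* Let the target be "if $a\wedge b$ then $+1$, else if $c$ then $-1$, else if $a$ then $+1$, else $-1$". The positive example $\{a,b,c\}$ may be reduced to $\{a\}$. But the predicate $a$ is also true of the negative example $\{a,c\}$. ◀

## 3 A Recovery Result for Labels

Take $N$ individuals and colour each pair $\{i,j\}$ by the label of $x_i\sqcap x_j$. By Proposition 4, the individuals reaching any one leaf form a clique whose colour is their label. We show that the colours alone reveal almost all the labels, whatever happens between different leaves.

**Definition 7.** Suppose each pair from $\{1,\dots,N\}$ is coloured $+1$ or $-1$. A labelling $y\in\{\pm1\}^N$ is *compatible* with the colouring if $\{1,\dots,N\}$ can be partitioned into at most $s$ blocks such that, for distinct $i,j$ in one block, both $y_i$ and $y_j$ equal the colour of $\{i,j\}$.

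Finding the blocks is a graph colouring problem. We avoid it by using a scaled version of the theta body of a graph [10, 16].

**Definition 8.** For $\sigma\in\{\pm1\}$, let $K^\sigma$ be the set of $a\in\mathbb R^N$ for which there is a symmetric matrix $X$ such that $X_{ii}=a_i$ for all $i$, $X_{ij}=0$ whenever $\{i,j\}$ has colour $-\sigma$, and

$$\begin{pmatrix}s&a^{\mathsf T}\\ a&X\end{pmatrix}\ \text{ is positive semidefinite.}\tag{2}$$

The following properties are standard; we include the short proof.

**Proposition 9.** *If $y$ is compatible, then the indicator vector of $\{i:y_i=\sigma\}$ lies in $K^\sigma$. If $a\in K^{\sigma}$ and $b\in K^{-\sigma}$, then $a\cdot b\le s^2$.*

*Proof.* Let $e_1,\dots,e_m$ be the indicator vectors of the blocks labelled $\sigma$. Put $a=\sum e_j$ and $X=\sum e_je_j^{\mathsf T}$. The matrix in (2) is the sum of the outer products of the vectors $(1,e_j)$ with themselves, with $s-m\ge0$ added to the top left entry. This proves the first claim.

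For the second, let $X$ and $Y$ be matrices for $a$ and $b$. No off-diagonal position is non-zero in both, so $\mathrm{tr}(XY)=a\cdot b$. By (2), both $X-aa^{\mathsf T}/s$ and $Y-bb^{\mathsf T}/s$ are positive semidefinite. Hence

$$a\cdot b=\mathrm{tr}(XY)\ge \mathrm{tr}(aa^{\mathsf T}bb^{\mathsf T})/s^2=(a\cdot b)^2/s^2. \qquad\square$$

**Proposition 10.** *There is a deterministic algorithm Recover, running in time polynomial in $N$ and $s$, that takes a colouring and returns a labelling that differs from every compatible labelling in at most $8s^2$ places.*

*Proof.* Maximize the concave function $\min_i(a_i^{+1}+a_i^{-1})$ over $a^{\sigma}\in K^\sigma$, to within $1/2$.

This can be done by the ellipsoid method, which needs a membership test and explicit inner and outer balls [10, §4.3]. Use the free entries of the two matrices as coordinates. Membership is a test for positive semidefiniteness, and all entries are at most $s$ in absolute value. When $a_i=1/(4N)$ and $X$ is diagonal, the least eigenvalue in (2) is at least $1/(8N)$, which gives an inner ball. A nearly feasible answer is made feasible by moving it slightly towards the centre of this ball.

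Label $i$ with a sign $\sigma$ for which $a_i^\sigma$ is largest. Suppose $y$ is compatible, and let $b^\sigma$ be the indicator vector of its label $\sigma$. By Proposition 9 the optimum is at least 1, so the chosen entry $a_i^\sigma$ is at least $1/4$. All entries of $a^\sigma$ are non-negative. The number of places wrongly labelled $\sigma$ is therefore at most $4\,a^\sigma\cdot b^{-\sigma}\le4s^2$. □

The order $s^2$ cannot be improved.

*Example 11.* Arrange $s^2$ points in a square grid. Colour pairs in one row $+1$ and all other pairs $-1$. Both constant labellings are compatible, using rows as blocks for one and columns for the other. ◀

## 4 A Labelling Scheme for Large Generalizations

The algorithm will form generalizations of polynomially many examples, which are too large to write down. We therefore keep them as formal expressions and label them through small substitutes. These labels may be wrong and may change, but they retain the properties we need.

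Fix the training sample. We first describe the predicates that the learner constructs.

**Definition 12.** The learner keeps a list $c_0,\dots,c_t$ of individuals, called *floors*, to which it only appends. The floor $c_0=\emptyset$ has *rank* 0. Every other floor $c'$ is made from an earlier floor $c$ and satisfies

$$c\preceq c',\qquad f(c')\ne f(c),\qquad|c'|\le|c|+s.$$

Its rank is one more than that of $c$. With each floor, the learner stores the exact set of training examples that it generalizes.

No floor has rank above $d$, so none has more than $sd$ atoms. Every atom we handle comes from an atom of an example by replacing subterms with variables. After renumbering its variables, a floor therefore takes $\mathrm{poly}(s,n)$ bits.

**Definition 13.** Each training example is a *compound*. If $u$ and $v$ are compounds, then so is the formal pair $\langle u,v\rangle$. An individual *covers* a compound $z$ if it generalizes every training example occurring in $z$.

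The learner can read off which floors cover a compound from the stored sets. A floor covers $\langle u,v\rangle$ iff it covers both $u$ and $v$.

**Definition 14.** The *witnesses* $w_i(z)$ of a compound $z$ are defined as follows. Put $w_{-1}(z)=\emptyset$. For $0\le i\le t$, put $w_i(x)=x$ if $x$ is a training example. For $z=\langle u,v\rangle$, put

$$w_i(z)=\mathit{Reduce}\big(l,\ w_i(u)\sqcap w_i(v)\big),$$

where $l=w_{i-1}(z)\sqcup c_i$ if $c_i$ covers $z$, and $l=w_{i-1}(z)$ otherwise. Let $y_i(z)=f(w_i(z))$. We call $y_t(z)$ the *current label* of $z$.

**Proposition 15.** *For any list of individuals $c_0,\dots,c_t$, the witnesses are well defined and the following hold.*

1. *$w_i(z)$ covers $z$. If $j\le i$ and $c_j$ covers $z$, then $c_j\preceq w_i(z)$.*
2. *The sequence $y_0(z),\dots,y_t(z)$ changes value at most $d$ times.*
3. *For each $i$, the compounds fall into at most $s$ classes such that $y_i(\langle u,v\rangle)=y_i(u)=y_i(v)$ whenever $u$ and $v$ are in the same class.*
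4. *If the list consists of floors, then $w_t(z)$ can be computed in time polynomial in $t$, $s$, $n$ and the length of $z$.*

*Proof.* We show, by induction on $i$ and then on $z$, that $w_i(z)$ is defined, that $w_{i-1}(z)\preceq w_i(z)$, and that $c_i\preceq w_i(z)$ if $c_i$ covers $z$. This is clear for training examples.

Let $z=\langle u,v\rangle$. We have $w_{i-1}(z)\preceq w_{i-1}(u)\preceq w_i(u)$. If $c_i$ covers $z$, then also $c_i\preceq w_i(u)$. The same holds for $v$. By (1), $l\preceq w_i(u)\sqcap w_i(v)$. So Proposition 5 applies and gives $l\preceq w_i(z)$, which completes the induction.

Part 1 follows, using $w_i(z)\preceq w_i(u)\sqcap w_i(v)$. Part 2 holds because the witnesses of $z$ form a chain. For part 3, classify $z$ by the leaf that $w_i(z)$ reaches, and use Proposition 4 together with

$$y_i(\langle u,v\rangle)=f(w_i(u)\sqcap w_i(v)).$$

For part 4, every witness is a training example or has at most $(t+1)(sd+s)$ atoms, and there are $t+1$ of them for each subexpression of $z$. □

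For a fixed target, the current labels are determined by the list of floors. On training examples they always agree with $f$.

## 5 A Doubling Algorithm for Structural-Tree Learning

We construct procedures that return either a good hypothesis or a floor of high rank that covers many compounds. Once the promised rank exceeds $d$, only the first outcome is possible. From now on,

$$N=128s^2,\qquad \varepsilon=1/(16N^2).$$

A *task* is a pair $(D,c)$, where $c$ is a floor and $D$ is an explicitly listed distribution on compounds covered by $c$. We write $D(c')$ for the probability that $c'$ covers a compound drawn from $D$. A *hypothesis* is a circuit with output in $\{-1,0,1\}$ whose inputs say which floors cover a given compound.

**Definition 16.** A $(\rho,\kappa)$*-solver* takes a task $(D,c)$, possibly appends floors, and returns either

1. a new floor $c'$ with $\mathrm{rank}(c')\ge\mathrm{rank}(c)+\rho$ and $D(c')\ge\kappa$; or
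2. a hypothesis $h$ that reads only floors appended during the call.

Let $y$ denote the labels current at the moment of return. The solver has *error* $\beta$ if every returned $h$ takes values $\pm1$ and satisfies $\Pr_D[h\ne y]\le\beta$. It has *edge* $\gamma$ if every returned $h$ satisfies $\mathbb E_D[hy]\ge\gamma$. It has *cost* $B$ if, on every task, the number of solver calls, including nested ones, and the size of $h$ are at most $B$.

One construction below is randomized, and each of its calls fails with probability at most a parameter $\delta'$. The guarantees refer to runs without failures.

**Proposition 17.** *There is a $(1,\varepsilon/s)$-solver with error $\varepsilon$ and constant cost.*

*Proof.* Let $\sigma=-f(c)$, and let $Z$ be the set of compounds in the support of $D$ with current label $\sigma$. If $Z$ has probability at most $\varepsilon$, return the constant $f(c)$.

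Otherwise we divide $Z$ into groups. Each group has a representative $r$ that covers its members and satisfies

$$c\preceq r,\qquad f(r)=\sigma,\qquad|r|\le|c|+s.\tag{3}$$

Initially each $z\in Z$ is alone, with representative $\mathit{Reduce}(c,w_t(z))$. This is valid by Proposition 15(1). Whenever two representatives satisfy $f(r\sqcap r')=\sigma$, merge their groups and use $\mathit{Reduce}(c,r\sqcap r')$. By Proposition 4, at most $s$ groups remain. Let $r$ represent the heaviest, which has probability at least $\varepsilon/s$.

We still need the exact set of training examples that the new floor generalizes. While there is an unmarked training example $x$ with $c\preceq x$ and $f(r\sqcap x)=\sigma$, mark $x$ and replace $r$ by $\mathit{Reduce}(c,r\sqcap x)$. The condition $c\preceq x$ is read from the stored set of $c$.

Each replacement preserves (3) and generalizes both $r$ and $x$. So the final $r$ covers its group and generalizes every marked example. Conversely, if $r\preceq x$, then $c\preceq x$ and $f(r\sqcap x)=f(r)=\sigma$, so $x$ is marked. Append $r$ as a floor and return it. □

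This is the only place where floors are created, so a solver of cost $B$ appends at most $B$ of them. The next step doubles the gain in rank, at the price of squaring the coverage.

**Proposition 18.** *A $(\rho,\kappa)$-solver $S$ with error $\varepsilon$ and cost $B$ gives a $(2\rho,\kappa^2)$-solver with edge $\kappa/2$ and cost $O(B)$.*

*Proof.* Run $S$ on $(D,c)$. If it returns a hypothesis, return that; its edge is at least $1-2\varepsilon\ge\kappa/2$. If it returns $c'$, run $S$ on $(D',c')$, where $D'$ is $D$ conditioned on being covered by $c'$.

If the second call returns a floor, return it. It has the required rank and covers probability at least $\kappa^2$ under $D$. If the second call returns $h$, return the hypothesis that equals $h$ on compounds covered by $c'$ and 0 elsewhere. Its edge is at least $\kappa(1-2\varepsilon)\ge\kappa/2$. □

We now come to the main step, which restores the coverage.

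**Proposition 19.** *A $(\rho,\kappa)$-solver $S$ with error $\varepsilon$ and cost $B$ gives a $(\rho,\sqrt{\kappa/2})$-solver with edge $1/2$ and cost $\mathrm{poly}(s)\cdot B$. The task passed to $S$ has $M=\mathrm{poly}(B,s,n,1/\kappa,\log(1/\delta'))$ compounds.*

```
function Pair(D, c) returns a floor or a hypothesis;
input: (D, c), a task;

D' := uniform distribution on M compounds <u,v> drawn from D × D;
run S on (D', c);
if S returns a floor c' then return c';
h := the hypothesis returned by S;
repeat ⌈log2(2/δ')⌉ times
    draw m uniformly from {1,...,N}, and z_j from D for each j ≠ m;
    H := the hypothesis that, on input z,
             sets z_m := z,
             colours each pair i < j by h(<z_i,z_j>), and
             outputs entry m of the labelling found by Recover;
    if H has error at most 1/4 under D then return H;
fail;
```

**Fig. 1.** Restoring coverage by passing to pairs

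*Proof.* The solver is given in Figure 1. We first check that $D'$ represents $D\times D$.

An outcome of $S$ consists of the floors it appends and the floor or hypothesis it returns. It can be written in $b=\mathrm{poly}(B,s,n)$ bits, whatever the size of the task. Condition on the history before $D'$ is drawn. Each of the at most $2^b$ candidate outcomes then determines the labels at return, and hence a set of pairs: those covered by the returned floor, or those misclassified by the returned hypothesis.

Put $\tau=\min(\varepsilon,\kappa/2)$ and $M=\lceil(b+2+\ln(2/\delta'))/\tau^2\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'/2$ the probabilities of all these sets under $D'$ and $D\times D$ differ by at most $\tau$. Assume this is so.

If $S$ returns $c'$, then $D(c')^2\ge\kappa-\tau\ge\kappa/2$, as required.

Suppose $S$ returns $h$. The labels $y$ do not change again during this call, and $h$ has error at most $2\varepsilon$ under $D\times D$. Draw $z_1,\dots,z_N$ independently from $D$. With probability at least $1-N^2\varepsilon=15/16$,

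$$h(\langle z_i,z_j\rangle)=y(\langle z_i,z_j\rangle)\quad\text{for all }i<j.$$

In this event, $(y(z_1),\dots,y(z_N))$ is compatible with the colouring, by Proposition 15(3). By Proposition 10, *Recover* is then wrong in at most $8s^2=N/16$ places.

It follows that the expected error of $H$, over the choice of $m$ and the other $z_j$, is at most $1/8$. By Markov's inequality, each trial succeeds with probability at least $1/2$. All trials fail with probability at most $\delta'/2$. A hypothesis with error at most $1/4$ has edge at least $1/2$.

Finally, $H$ is a circuit of the stated size. The input of $h$ on $\langle z,z_j\rangle$ or $\langle z_j,z\rangle$ is its input on $z$ with a fixed set of bits replaced by 0. So $H$ consists of $N-1$ copies of $h$, some constants and a circuit for *Recover*. □

The last ingredient turns an edge into a small error. It is a standard boosting argument [21], adapted to labels that change.

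**Proposition 20.** *For $0<\beta\le1$, a $(\rho,\kappa)$-solver $S$ with edge $\gamma$ and cost $B$ gives a $(\rho,\beta\kappa/2)$-solver with error $\beta$ and cost $\mathrm{poly}(s,1/\beta,1/\gamma)\cdot B$.*

*Proof.* Put $\eta=\beta\gamma$. Maintain a function $g$ with values in $[-1,1]$, initially 0. In each round, let $y$ be the current labels and $e=\mathbb E_D|y-g|$. If $e\le\beta$, return the sign of $g$, with ties resolved as $+1$. Its error is at most $e$.

Otherwise run $S$ on $(D',c)$, where

$$D'(z)=D(z)\,|y(z)-g(z)|/e\le 2D(z)/\beta.$$

If $S$ returns a floor, return it; it covers probability at least $\beta\kappa/2$ under $D$. If $S$ returns $h$, replace $g$ by the function $g'$ obtained by truncating $g+\eta h$ to $[-1,1]$.

To bound the number of rounds, let $y'$ be the labels after the call and put $p=\Pr_D[y\ne y']$. Since $y-g=y|y-g|$,

$$\mathbb E_D[(y-g)h]\ \ge\ \mathbb E_D\big[|y-g|\,y'h\big]-4p\ \ge\ \gamma e-4p\ \ge\ \eta-4p.$$

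Truncation does not increase the distance to $y$. Therefore

$$\mathbb E_D(y'-g')^2\ \le\ \mathbb E_D(y-g-\eta h)^2+4p\ \le\ \mathbb E_D(y-g)^2-\eta^2+12p.$$

This quantity starts at 1 and is never negative. By Proposition 15(2), the values of $p$ over all rounds sum to at most $d$. So there are at most $(1+12d)/\eta^2$ updates, and the bound on the cost follows. □

We can now put the pieces together.

*Proof of Theorem 3.* We construct, for each $j\ge0$, a $(2^j,\varepsilon^4)$-solver $S_j$ with error $\varepsilon$ and cost $s^{O(j+1)}$. Proposition 17 gives $S_0$, since $\varepsilon/s\ge\varepsilon^4$. Given $S_j$, apply the three steps in Table 1 in order, with $\beta=\varepsilon$ throughout.

**Table 1.** From $S_j$ to $S_{j+1}$

| Step | Gain in rank | Coverage |
|---|---|---|
| Proposition 18, then 20 | $2^{j+1}$ | $\varepsilon^9/2$ |
| Proposition 19, then 20 | $2^{j+1}$ | $\varepsilon^{11/2}/4$ |
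| Proposition 19, then 20 | $2^{j+1}$ | $\varepsilon^{15/4}/\sqrt{32}$ |

The last entry is at least $\varepsilon^4$ because $\varepsilon\le2^{-10}$. Each step multiplies the cost by a fixed polynomial in $s$. This completes the construction.

Let $k=\lceil\log_2(d+1)\rceil$. No floor has rank $2^k$ or more, so $S_k$ returns only hypotheses, and it has edge $1/2$. Apply Proposition 20 to $S_k$ with $\beta=\alpha/2$. The resulting solver has cost

$$B^*=s^{O(k)}\cdot\mathrm{poly}(1/\alpha).$$

Run it with the floor $\emptyset$ and the uniform distribution on the training sample, taking $\delta'=\delta/(2B^*)$. With probability at least $1-\delta/2$ no call fails, and the hypothesis returned has training error at most $\alpha/2$. On a new individual $x$, give it the inputs $c_i\preceq x$.

This hypothesis and its floors take $b^*=\mathrm{poly}(B^*,s,n)$ bits, independently of the sample size. By the usual union bound [3], $O((b^*+\log(1/\delta))/\alpha^2)$ examples ensure that, with probability at least $1-\delta/2$, every such hypothesis has true error within $\alpha/2$ of its training error. This proves the error bound.

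It remains to bound the time. There are at most $B^*$ calls and $B^*$ new floors. Calls of *Pair* are nested at most $2k$ deep, so a compound has at most $4^k$ occurrences of examples. Every task is supported on the training sample or on a sample drawn by *Pair*. The size of the latter does not depend on the size of the calling task.

By Propositions 5, 10 and 15(4), each call therefore does work polynomial in $B^*$, $s$, $n$, $1/\alpha$ and $\log(1/\delta)$, apart from its nested calls. The learner stops if a failure makes it exceed the resulting bound. No step uses a subsumption test. Every query is $\emptyset$ or is made within Propositions 5, 15 and 17, and generalizes a training example. □

The theorem also allows background knowledge. Let $\mathcal B$ be a fixed non-recursive, function-free, range-restricted definite program, and suppose predicates are evaluated in the least model $\bar x$ of $x\cup\mathcal B$. Then $\bar x$ is computable in polynomial time, and each of its atoms follows from at most a constant number $m$ of atoms of $x$.

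Read $x\preceq y$ as $x\theta\subseteq\bar y$ for some $\theta$, and $x\sqcap y$ as the least general generalization of $\bar x$ and $\bar y$. This generalization is again closed under $\mathcal B$, so (1) still holds. Proposition 5 holds with $ms$ in place of $s$, by keeping the atoms from which each image is derived. With that replacement, the rest of the proof is unchanged.

## 6 Related Work and Conclusion

Combining least general generalizations with membership queries is a familiar technique. It underlies the algorithms for Horn definitions and unions of conjunctive queries in [6, 7, 19], and Propositions 5 and 17 are adapted from that work. Khardon [13] learns function-free Horn expressions, which need not be monotone, in time exponential in the number of variables.

For propositional trees that test single variables, Bshouty [4] gives a polynomial-time algorithm. Propositional trees that test conjunctions of variables are equivalent to the monotone term decision lists of [11]. The published algorithms that treat the alternations in turn [5, 11, 20] have $d$ in the exponent of their running times. They achieve exact identification, which is stronger than PAC learning. Theorem 3 has $\log d$ in the exponent and holds in first-order logic.

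Proposition 9 is a form of the known inequality between the theta bodies of a graph and its complement [10, 16]. The observation that two partitions of a graph into a sparse and a dense part must nearly coincide appears in [9]. What is new here is the use of these facts to pass from generalizations back to examples, the resulting restoration of coverage, and the labelling scheme of Section 4.

The pruning results of [17] use the implication order on predicates. By also using its least general generalizations, together with membership queries, we have removed the exponential cost of lookahead. The restriction on negation is substantial: with negated atoms inside a test, the class would contain all DNF formulas, for which membership queries do not help under cryptographic assumptions [1]. We have not settled whether the running time can be made polynomial, or whether the output can be made a tree.
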